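# Projection entropy, replica volumes, and the second-order value of memory in noiseless Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $M$ bits of memory makes one pass over noiseless standard Gaussian equations for a uniformly random unit vector in $\mathbb R^d$. Put $L=\log(1/\sin\epsilon)$, where $0<\epsilon\le1/10$. We prove that angular accuracy $\epsilon$ with probability $2/3$ requires at least $2dL/(1+CM/d^2)$ equations, for every $M$ and all $d$ above an absolute threshold. For $Cd(L+\log d)\le M\le d^2$, an explicit learner shows that the optimal number is $2dL-\Theta(LM/d)+O(\sqrt{dL})$. In this range the optimal success probability has the Gaussian profile of the randomized Kaczmarz method if $M\sqrt L/d^{3/2}\to0$, and does not if this ratio tends to infinity.

## Contents

1. Introduction
2. Regular measures and the regression experiment
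3. Entropy of exact projections
4. Information in one block
5. Propagation through the stream
6. A matching learner

## 1 Introduction

Projecting an estimate onto the solution set of a fresh Gaussian equation in $\mathbb R^d$ removes, on average, a fraction $1/d$ of its squared error. The randomized Kaczmarz method [11, 18] repeats this step and stores one vector. For a unit signal it reaches angular error $\epsilon$ after about $2dL$ equations, where throughout
$$L=\log(1/\sin\epsilon),\qquad 0<\epsilon\le1/10 .$$
A learner able to store exact equations needs only $d$ of them. We ask how many equations a given amount of memory saves.

The signal is uniform on the sphere, the rows are standard Gaussian, and each exact equation is seen once. The preprint [1] proves that a learner with $M=o(d^2)$ bits and success probability $2/3$ needs $T\ge cd\log(1/\epsilon)$ equations. For general $M$ it proves $T\ge cd\log(1/\epsilon)/(1+M/d^2)$ [1, Theorem 2.4 and Corollary 2.5]. Since $c$ is unspecified, these bounds do not distinguish memory for one vector from memory $d^2$. We answer three finer questions.

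The first is how much memory can save. Theorem 2.1 gives, for all $M$, all $\epsilon\le1/10$, and all $d$ above an absolute threshold,
$$T\ \ge\ \frac{2dL}{1+CM/d^2}. \tag{1}$$
This contains both bounds of [1]. It gives the leading constant $2$ when $M=o(d^2)$, but its main content is the error term, which is linear in $M/d^2$ uniformly in the accuracy.

The second is whether that saving can be realized. Theorem 2.3 realizes its order by storing the coordinate signs of recent rows. For $Cd(L+\log d)\le M\le d^2$, the least sufficient horizon $T^*$ therefore satisfies
$$2dL-C\,\frac{LM}{d}\ \le\ T^*\ \le\ 2dL-c\,\frac{LM}{d}+C\sqrt{dL}. \tag{2}$$
The constants multiplying $LM/d$ are not matched.

The third is when memory begins to matter. The success probability of the Kaczmarz method rises from $0$ to $1$ along a Gaussian curve, in a window of order $\sqrt{dL}$ around $2dL$. Within the memory range of (2), Corollary 2.4 shows that this curve is optimal when $M\ll d^{3/2}/\sqrt L$ and is not optimal when $M\gg d^{3/2}/\sqrt L$.

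### 1.1 Memory bounds and earlier methods

Raz proved a quadratic memory threshold for parity learning [15]. Sharan, Sidford, and Valiant brought branching-program methods to regression, and obtained an $\Omega(d\log\log(1/\epsilon))$ sample bound with $d^2/4$ bits, very small label noise, and $\epsilon$ small in terms of $d$ [17]. Higher-moment versions of these methods have recently been applied to testing problems [14].

The closest work is [1] with its companion preprints. One proves an $\Omega_A(d\log(1/\epsilon))$ bound for $M\le Ad^2$ [2]. Another gives the explicit bound $2^{-16}d\log_2(1/\epsilon)$ for $M=o(d^2)$ [4]. A third uses posterior replicas and an auxiliary independent projection to bound the information in a block message, with an additive term of order $d$ [3]. We use both of those devices, and we take the ball-growth condition and the frame calculations from [1]. For (1), the order-$d$ term in each block must be evaluated to within $O(M/d+\log d)$.

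Several other ingredients are borrowed. The collision formula is a form of the affine-plane identity used by Drury [8]. The regular partition is a Euclidean version of the density-restoring partition of Göös, Pitassi, and Watson [10]. Two-copy arguments for the Gaussianity of random projections go back at least to Diaconis and Freedman [7], and Reeves gives entropic versions [16]. Our volume estimate uses Christ's form [6] of the Brascamp–Lieb–Luttinger inequality [5], as in the work of Paouris and Pivovarov [13]. Building a Gaussian coupling from martingale increments is in the spirit of Eldan, Mikulincer, and Zhai [9].

### 1.2 How the argument works

We cut the stream into blocks of length proportional to $d$ and reveal the learner's state after each block. We also reveal a Kaczmarz update, and enough about the signal to keep its posterior spread out in a known ball. The aim is to show that, on average over the stream, a block of $k$ rows contributes $k/2+O(M/d+\log d)$ nats. There are two obstacles.

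First, projecting onto all $k$ equations at once gains order $k^2/d$ nats more than $k$ Kaczmarz steps, and the result has a short description. A bound on the message length cannot exclude this gain. We use the memory constraint at every row inside the block.

Second, a posterior that is not Gaussian may yield more than half a nat per row, and such gains could compound. We measure non-Gaussianity by a quadratic transport distance. Every gain of this kind is bounded by a small multiple of that distance, for a suitably chosen block length. The distance in turn is paid for by later decreases of the posterior radius, so the errors only add.

| Estimate | Conclusion | Use |
|---|---|---|
| Projection entropy | Transport distance controls the entropy of exact projections | Bounds the volume spanned by replicas |
| Streaming projection | The state predicts little of the block projection beyond the Kaczmarz error | Removes the gain of order $k^2/d$ |
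| Defect contraction | Transport distance is charged to later radius decreases | Makes the bound uniform in $\epsilon$ |

Section 2 states the results and collects the basic tools. Sections 3 and 4 prove the one-block inequality. Section 5 sums it over the stream, and Section 6 constructs the matching learner.

## 2 Regular measures and the regression experiment

Logarithms are natural, and $d$ exceeds an absolute threshold. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\sigma$ for uniform probability on $S^{d-1}$, and $\gamma_j$ for both $N(0,I_j/d)$ and its density. Differential entropy is $h$, relative entropy is $\mathrm{KL}$, and $W_2$ is quadratic Wasserstein distance.

### 2.1 Frames and ball growth

A *$j$-frame* is a $j\times d$ matrix with orthonormal rows. Put
$$\mathsf c(d,j)=\frac{\Gamma(d/2)}{\pi^{j/2}\Gamma((d-j)/2)},\qquad \mathsf c_{j,q}=\prod_{i=0}^{q-1}\mathsf c(d-i,j).$$
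We use three facts from [1, Lemmas 2.1, 3.1, and 3.2].

**(F1)** For $j<d$, the image of $\sigma$ under a $j$-frame has density $\mathsf c(d,j)(1-|y|^2)^{(d-j-2)/2}$ on the unit ball. For $j=d-2$ this is constant, so $\sigma(B(z,r))\le r^{d-2}$ for every ball.

**(F2)** Let $P$ be a uniform $j$-frame, let $E$ be a fixed $d\times q$ matrix with orthonormal columns, and suppose $j+q<d$. Then $PE$ has density $\mathsf c_{j,q}\det(I-ZZ^{\mathsf T})^{(d-j-q-1)/2}$ on $\{ZZ^{\mathsf T}\prec I\}$.

**(F3)** If a compactly supported measure satisfies $\nu(B(z,r))\le Kr^\beta$ for all balls, and $\beta-i-j\ge1$, then $\int\operatorname{dist}(\cdot,F)^{-j}d\nu$ is bounded uniformly over affine $i$-planes $F$.

Call a random vector $u\in\mathbb R^d$ *regular* if its law has a bounded density with respect to uniform measure on some sphere, and
$$|u|\le1,\qquad \mathbb P\{|u-z|\le t\}\le e\,t^{d/2}\quad(z\in\mathbb R^d,\ t>0).$$
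By (F1), a uniform unit vector is regular. Also by (F1), the rank-$j$ projections of a regular vector have uniformly bounded densities for $j\le d-2$. Integrating the ball bound gives
$$\mathbb E|u-z|^2\ge1-C/d\qquad(z\in\mathbb R^d). \tag{3}$$
The *Gaussian defect* of $u$ is
$$\omega=d\,W_2^2(\operatorname{law}(u),\gamma_d)\in[0,2d].$$

### 2.2 The experiment and the main results

The model is that of [1, Section 2.2]. The signal is $S\sim\sigma$. At time $t$ the learner sees an independent row $X_t\sim N(0,I_d)$ and the label $\langle X_t,S\rangle$. It then moves to one of at most $2^M$ states. The move may depend arbitrarily on the current state, the current pair, the time, and randomness independent of the data, including a free shared seed. The learner stops by a deterministic horizon $T$. Its output is a unit vector $\widehat S$ determined by the terminal state, the stopping index, and its randomness. It *succeeds* if the angle between $\widehat S$ and $S$ is at most $\epsilon$.

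We keep the measurability conventions of [1]. By [1, Lemma 2.6] the rules may be taken Borel once the seed is fixed. An upper bound on success therefore needs to be proved only for deterministic Borel rules.

**Theorem 2.1 (Second-order precision bound).** *There are absolute $C,d_0$ such that, for $d\ge d_0$, $M\ge0$, and $0<\epsilon\le1/10$, every learner with success probability at least $2/3$ satisfies*
$$T\ge\frac{2dL}{1+CM/d^2}.$$

This follows from a comparison of success probabilities. Let $\Xi_T$ be a sum of $T$ independent copies of $\xi=-\frac12\log(1-\theta_1^2)$, where $\theta\sim\sigma$. The error of the Kaczmarz method after $T$ steps from the origin is distributed as $e^{-\Xi_T}$. The beta law of $\theta_1^2$ gives
$$\mathbb E\xi=\frac1{2d}+O(d^{-2}),\qquad d^2\operatorname{Var}\xi\to\frac12,\qquad \mathbb E(d\xi)^3\le C. \tag{4}$$

**Theorem 2.2 (Comparison with the Kaczmarz method).** *For $d\ge d_0$, $M\ge0$, $0<\epsilon\le1/10$, $T\ge d/8$, and $y>0$, every learner satisfies*
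$$\mathbb P\{\text{success}\}\le\mathbb P\{\Xi_T\ge L-y\}+\frac{C\,T(M+d\log d)}{d^3y}.$$

**Theorem 2.3 (Matching learner).** *There is an absolute $C_*$ with the following property. If $d\ge d_0$, $0<\epsilon\le1/10$, and*
$$C_*d(L+\log d)\le M\le d^2, \tag{5}$$
*then some learner succeeds with probability at least $2/3$, for every signal, with $T\le2dL-cLM/d+C\sqrt{dL}$.*

**Corollary 2.4 (The Gaussian window).** *Let $M(d)$ and $\epsilon(d)\le1/10$ satisfy (5). Fix $s\in\mathbb R$ and put $T=\lceil2dL+2s\sqrt{dL}\rceil$. As $d\to\infty$, the optimal success probability tends to $\mathbb P\{N(0,1)\le s\}$ if $M\sqrt L/d^{3/2}\to0$, and tends to $1$ if $M\sqrt L/d^{3/2}\to\infty$.*

The first two theorems are proved in Section 5, and the remaining statements in Section 6.

### 2.3 Collisions and regular partitions

Let $u$ be regular with law $\nu$. Let $P$ be an independent uniform $j$-frame, and let $g_P$ be the density of $Pu$. Given $(P,Pu)$, draw $\mathbf u=(u^0,\dots,u^q)$ independently from the conditional law of $u$. We call these points *replicas*. Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by $q$ vectors, and put $\Delta(\mathbf u)=\operatorname{vol}(u^1-u^0,\dots,u^q-u^0)$.

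**Lemma 2.5 (Collision formula).** *If $j,q\ge1$ and $j+q\le d/2$, then for Borel $F\ge0$,*
$$\mathbb E\big[g_P(Pu)^qF(P,\mathbf u)\big]=\mathsf c_{j,q}\int\Delta(\mathbf u)^{-j}\,\mathbb EF(P^\circ,\mathbf u)\,d\nu^{\otimes(q+1)}(\mathbf u),$$
*where $P^\circ$ is a uniform $j$-frame orthogonal to the differences $u^i-u^0$.*

*Proof.* Both sides define finite measures. On the left $g_P$ is bounded. On the right, write $\Delta$ as a product of affine heights and apply (F3) to each. It therefore suffices to take $F=f(P)\prod_if_i(u^i)$ with bounded continuous factors.

Let $\beta_\tau$ be the uniform density on the ball of radius $\tau$ in $\mathbb R^j$, and consider
$$\mathbb E_P\int F\prod_{i=1}^q\beta_\tau\big(P(u^i-u^0)\big)\,d\nu^{\otimes(q+1)}.$$
If the points are integrated first, each factor with $i\ge1$ becomes a ball average of the projected density of $f_i\nu$. Lebesgue differentiation and bounded convergence give the left side as $\tau\to0$.

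Now integrate $P$ first. By (F2), the projected differences have a density that is continuous and maximal at zero, where it equals $\mathsf c_{j,q}\Delta^{-j}$. Let the columns of $E$ be an orthonormal basis for the differences. Given $PE=Z$, the frame has the law of $ZE^{\mathsf T}+(I-ZZ^{\mathsf T})^{1/2}P^\circ$. Dominated convergence gives the right side. ∎

**Lemma 2.6 (Regular partition).** *Let $S$ have a law $\nu\le\sigma/p$ supported in a ball of radius $R$. Up to a null set, there is a countable Borel partition whose cells carry a center $z'$ and an integer $n\ge0$ such that, given the cell, $(S-z')/(Re^{-2n/d})$ is regular. The entropy of the cell is at most $\mathbb En+1$, and $\mathbb En\le C(1+\log(1/p)+d\log_+R)$.*

*Proof.* Suppose the cells already chosen leave a set of mass $\pi>0$, and condition $\nu$ on that set. Take the largest $n$ for which some ball of radius $Re^{-2n/d}$ has conditional mass at least $e^{-n}$. The value $n=0$ qualifies. By (F1), every qualifying value satisfies
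$$(1-4/d)\,n\le\log\frac1{p\pi}+d\log_+R. \tag{6}$$
The next cell is the unused part of this ball.

By maximality, for every integer $i\ge1$, any ball of radius $Re^{-2(n+i)/d}$ has probability less than $e^{-i}$ given the cell. This proves regularity.

The cell has mass at least $\pi e^{-n}$. If $\pi$ stayed bounded below, (6) would give infinitely many cells with masses bounded below. Hence the cells exhaust the measure. Finally, $\mathbb E\log(1/\pi)\le\int_0^1\log(1/t)\,dt=1$, which gives both stated bounds. ∎

### 2.4 The Kaczmarz recursion

For a block of $k\le d/4$ rows, put $x_i=X_i/|X_i|$ and
$$\kappa=k/d,\qquad a^2=(1-1/d)^k,\qquad b^2=1-a^2\in[3\kappa/4,\kappa].$$
The Kaczmarz errors started from $u$ are
$$u_0=u,\qquad u_i=u_{i-1}-\langle x_i,u_{i-1}\rangle x_i .$$
The iterate $u-u_k$ and the decrease $|u|^2-|u_k|^2=\sum_i\langle x_i,u_{i-1}\rangle^2$ can be computed from $(X,Xu)$. So can
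$$\rho_0=(1-|u|^2+|u_k|^2)^{1/2}.$$

**Lemma 2.7 (Nearly Gaussian updates).** *If $u$ is regular and independent of the rows, then $\mathbb E|u_k|^2=a^2\mathbb E|u|^2$, and*
$$\mathbb E\rho_0^2\le a^2+\frac Cd,\qquad \mathbb E(\rho_0-a)^2\le\frac Cd,\qquad d\,W_2^2\big(\operatorname{law}(u-u_k),N(0,b^2I/d)\big)\le2\kappa^2\omega+C.$$

*Proof.* Given $u$, rotation invariance gives $u_k=\alpha u+\beta|u|\psi$. Here $\beta\ge0$, and $\psi$ is a uniform unit vector in $u^\perp$ independent of $(\alpha,\beta)$.

At each step, $\langle u,u_i\rangle/|u|^2$ and $|u_i|^2/|u|^2$ are multiplied by $1-1/d$ and receive a centered increment of variance at most $3/d^2$. Thus $\alpha$ and $\alpha^2+\beta^2$ both have mean $a^2$ and variance at most $3\kappa/d$. With (3), this proves the assertions about $\rho_0$. It also gives
$$\mathbb E(\beta-ab)^2\le\frac{\mathbb E(\beta^2-a^2b^2)^2}{a^2b^2}\le\frac Cd .$$

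Conditionally on $u$, couple $\psi$ to $G\sim\gamma_d$ within $L^2$ distance $C/\sqrt d$. Then $G$ is independent of $u$, and $u-u_k$ is within $C/\sqrt d$ of $b^2u-abG$. Replace $u$ by an optimally coupled Gaussian, drawn independently of $G$ given $u$. This costs $b^2\sqrt{\omega/d}$ and produces the law $N(0,b^2I/d)$. ∎

## 3 Entropy of exact projections

Transport distance alone cannot control entropy, because a finitely supported law can be arbitrarily close to a Gaussian. Under the ball-growth condition it does control the entropy of random exact projections. We prove this and then convert projected entropy into a bound on replica volume.

For regular $u$ and an independent uniform $j$-frame $P$, define
$$N(j)=\frac j2\log\frac{2\pi e}{d}-h(Pu\mid P).$$
Since $\mathbb E|Pu|^2\le j/d$, we have $N(j)\ge0$.

### 3.1 From transport distance to projected entropy

**Proposition 3.1 (Projection entropy).** *If $u$ is regular and $j\le d/4$, then $N(j)\le C(\omega+1)$.*

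*Proof.* Normalizing an optimal Gaussian partner couples $u$ to $\theta\sim\sigma$. Put
$$\eta=u-\theta,\qquad \chi=-2\langle\eta,\theta\rangle=|\eta|^2+1-|u|^2 .$$
Then $\chi\ge|\eta|^2$, and (3) gives $d\,\mathbb E\chi\le2\omega+C$.

Let $w=e^{-C_1d\chi}$, with $C_1$ chosen below, and put $g^w_P(y)=g_P(y)\,\mathbb E[w\mid P,\,Pu=y]$. At the point $Pu$,
$$\log\frac{g_P}{\gamma_j}=\log\frac{w\,g_P^w}{\gamma_j}-\log w-\log\mathbb E[w\mid P,Pu].$$
The expectation of the left side is $N(j)-\frac j2(1-\mathbb E|u|^2)$. Jensen's inequality on the first and last terms on the right gives
$$N(j)\le C+2C_1d\,\mathbb E\chi+\log\mathbb E_P\int\frac{(g^w_P)^2}{\gamma_j}. \tag{7}$$
It remains to bound the last expectation by a constant.

*The two-point kernel.* Let $B$ have the beta law with parameters $j/2$ and $(d-1-j)/2$. For $0<s\le4$, set
$$\Lambda(s)=\mathsf c(d,j)\Big(\frac{2\pi}d\Big)^{j/2}s^{-j/2}\,\mathbb E\exp\Big(\frac d2\Big(1-\frac s4\Big)B\Big).$$
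Let $(u',\theta',w')$ be an independent copy of $(u,\theta,w)$. Write $s=|u-u'|^2$ and $s_\theta=|\theta-\theta'|^2$. The component of $u$ orthogonal to $u-u'$ has squared length at most $|u+u'|^2/4\le1-s/4$, with equality for unit vectors. Lemma 2.5 with $q=1$ therefore gives
$$\mathbb E_P\int\frac{(g_P^w)^2}{\gamma_j}\le\mathbb E[ww'\Lambda(s)],\qquad \mathbb E\Lambda(s_\theta)=\int\frac{g_0^2}{\gamma_j}, \tag{8}$$
where $g_0$ is the density in (F1). The ratio $g_0/\gamma_j$ is largest at $|y|^2=(j+2)/d$, and Stirling's formula bounds it there by $C$. Thus $\mathbb E\Lambda(s_\theta)\le C$.

*Close pairs.* We have $\Lambda(s)\le C^ds^{-j/2}$ and $\mathbb P\{s\le t\}\le e\,t^{d/4}$. For a small enough absolute $s_0\in(0,1)$,
$$\mathbb E[\Lambda(s);\,s<s_0]\le C^ds_0^{d/8}\le1 .$$

*Separated pairs.* The function $\Lambda$ is decreasing, and $\log\Lambda$ is $C_0d$-Lipschitz on $[s_0,4]$ for an absolute $C_0$. Write $\theta'=t\theta+\sqrt{1-t^2}\,\psi$ with $\psi\perp\theta$ a unit vector, and define $\psi'$ symmetrically. Expanding the square gives
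$$s_\theta-s\le-2\langle\theta-\theta',\eta\rangle-2\langle\theta'-\theta,\eta'\rangle\le2\big(\chi+|\langle\psi,\eta\rangle|\big)+2\big(\chi'+|\langle\psi',\eta'\rangle|\big).$$
On $\{s\ge s_0\}$ it follows that
$$ww'\Lambda(s)\le\tfrac12\Lambda(s_\theta)(F^2+F'^2),\qquad F=w\exp\big(2C_0d(\chi+|\langle\psi,\eta\rangle|)\big).$$

Given $(u,\theta,t)$, the vector $\psi$ is uniform on the unit sphere of $\theta^\perp$. Hence $\mathbb Ee^{\tau|\langle\psi,\eta\rangle|}\le2e^{\tau^2\chi/d}$ under this conditioning. With $C_1=2C_0+8C_0^2$, the conditional mean of $F^2$ is at most $2$. By symmetry, separated pairs contribute at most $2\mathbb E\Lambda(s_\theta)\le C$. Equations (7) and (8) finish the proof. ∎

### 3.2 From projected entropy to replica volume

We need the following rearrangement inequality [6]; see also [5, 13]. Let $F\ge0$ be measurable on $(\mathbb R^j)^q$. Suppose that, for every unit $\theta$ and all $y_1,\dots,y_q\in\theta^\perp$, the function $t\mapsto F(y_1+t_1\theta,\dots,y_q+t_q\theta)$ is even and quasi-concave. Then
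$$\int F\prod_if(y_i)\,dy\le\int F\prod_if^*(y_i)\,dy$$
for every probability density $f$, where $f^*$ is its symmetric decreasing rearrangement.

This applies to $F=\mathbf 1\{\operatorname{vol}\le v\}$. Indeed, if $G$ is the Gram matrix of the $y_i$, the squared volume along such a family is $\det(G+tt^{\mathsf T})=\det G+t^{\mathsf T}\operatorname{adj}(G)\,t$.

Write $(m)_q=m!/(m-q)!$.

**Lemma 3.2 (Replica volume).** *Let $u$ be regular, $2\le k\le j$, and $k+j\le d/4$. Put $q=k$ and $m=d-k$. Replicas drawn given a uniform $k$-frame $P$ and $Pu$ satisfy*
$$\mathbb E\log\Delta(\mathbf u)\ge\frac12\log\frac{(m)_q}{d^q}-\frac qj\big(N(k+j)-N(k)\big)-C\Big(\log d+\frac dj\Big).$$

*Proof.* Let $\mathsf v(n)=\sum_{i<q}\mathbb E\log\chi_{n-i}$, where $\chi_n$ is the length of a standard Gaussian vector in $\mathbb R^n$. This is the mean log volume of $q$ independent such vectors.

Choose a fresh uniform $j$-frame $P'$ in $\ker P$. Applying $P'$ to $q$ linearly independent vectors of $\ker P$ changes their mean log volume by a constant. Testing on Gaussian vectors identifies this constant as $\mathsf v(j)-\mathsf v(m)$.

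Given $(P,Pu,P')$, the points $P'u^i$ are independent with a common density $f$ supported in the unit ball. Put $N'=N(k+j)-N(k)$. The chain rule gives
$$\mathbb Eh(f)=\frac j2\log\frac{2\pi e}d-N'.$$

Condition also on $P'u^0$. Translation does not change $f^*$, so rearrangement bounds the mean log volume of the projected differences below by that of $q$ independent vectors of density $f^*$. For a radial density this quantity equals $\mathsf v(j)+q(\mathbb E\log|y^*|-\mathbb E\log\chi_j)$, where $y^*\sim f^*$. Thus
$$\mathbb E\log\Delta\ge\mathsf v(m)+q\big(\mathbb E\log|y^*|-\tfrac12\log j\big). \tag{9}$$

The density $f^*$ is supported in the unit ball and has entropy $h(f)$. Compare it by Gibbs' inequality with the density $|y|^{1-j}/|S^{j-1}|$ on that ball. Using $|S^{j-1}|\le j(2\pi e/j)^{j/2}$, we obtain
$$\mathbb E\log|y^*|\ge\frac{\mathbb Eh(f)-\log|S^{j-1}|}{j-1}\ge\frac12\log\frac jd-\frac{N'+\log d}{j-1}.$$

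Proposition 3.1 gives $N'\le Cd$, so $qN'/(j-1)\le qN'/j+Cd/j$. Finally, $\mathbb E\log\chi_n^2\ge\log n-2/n$ gives $\mathsf v(m)\ge\frac12\log(m)_q-C$. Substitute these bounds in (9). ∎

## 4 Information in one block

We first show that a small memory predicts the block projection hardly better than the Kaczmarz recursion does. Together with Lemma 3.2, this bounds the information in a block message with the exact leading term $k/2$.

### 4.1 What a stream retains of the block projection

Let $Q_i$ be the orthogonal projection onto the orthogonal complement of the first $i$ rows. Since $u-u_i$ lies in their span, $Q_iu_i=Q_iu$. Put
$$\lambda_i=\frac{1-i/d}{(1-1/d)^i},\qquad\text{so that}\qquad 1-\kappa^2\le\lambda_k\le1 .$$

**Lemma 4.1 (Streaming projection).** *Fix $u$ with $0<|u|\le1$, and let $k\le d/4$. Let $V_0$ be constant, and let each $V_i$ be a function of $(V_{i-1},X_i)$ with at most $A$ values. The functions may depend on $u$. Then*
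$$\mathbb E\big|\mathbb E[Q_ku-\lambda_ku_k\mid V_k,u_k]\big|^2\le\frac{C(d+\log A)}{d^2}.$$

*Proof.* Write $p_i=Q_iu$ and $\tau_i=1-i/d$.

*The conditional mean of the projection.* We claim that
$$\overline Q_i=\mathbb E[Q_i-\tau_iI\mid V_i,u_i,p_i]\quad\text{satisfies}\quad\mathbb E\|\overline Q_i\|_F^2\le C\Big(1+\frac{\log A}d\Big). \tag{10}$$
Condition on $(u_i,p_i)$ and put $F=\operatorname{span}(u,u_i,p_i)$. The map $Q_i$ preserves $F$, and on $F$ it is the projection onto $\mathbb Rp_i$. Its conditional law is invariant under orthogonal maps fixing $F$ pointwise. Its restriction to $F^\perp$ is therefore a uniform projection of rank $d-i-1$. In particular, the conditional mean of $Q_i$ is within Frobenius distance $C$ of $\tau_iI$.

A function $f$ on $SO(n)$ that is $1$-Lipschitz in Frobenius norm satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ct^2/n}$ under Haar measure [12, Chapter 5]. Apply this to linear functionals of the uniform projection. Conditioning on an event of probability $\pi$ then moves its mean by at most $\sqrt{C\log(1/\pi)/d}$ in Frobenius norm. Averaging the square over the values of $V_i$ proves (10).

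*One row.* Put $\zeta_i=p_i-\lambda_iu_i$ and $D_i=\mathbb E|\mathbb E[\zeta_i\mid V_i,u_i]|^2$, so that $D_0=0$. Write $x=x_{i+1}$ and
$$Z=\frac{\langle x,p_i\rangle\,Q_ix}{|Q_ix|^2}-\lambda_{i+1}\langle x,u_i\rangle x .$$
The vector $\zeta_{i+1}+Z$ does not depend on $x$. The definition of $\lambda_i$ gives $\mathbb E_x\zeta_{i+1}=(1-\frac1{d-i})\zeta_i$. Hence
$$\zeta_{i+1}=\Big(1-\frac1{d-i}\Big)\zeta_i-(Z-\mathbb E_xZ).$$

Take conditional expectations given $(V_i,u_i,X_{i+1})$. These variables determine $(V_{i+1},u_{i+1})$. The two resulting terms are orthogonal, because the second has mean zero in $x$. Therefore
$$D_{i+1}\le D_i+\mathbb E\big|\mathbb E[Z\mid V_i,u_i,X_{i+1}]\big|^2 .$$

Decompose $Z$ as
$$Z=\langle x,\zeta_i\rangle x+\tau_i^{-1}\langle x,p_i\rangle(Q_i-\tau_iI)x+Z',$$
where, with $y=Q_ix/|Q_ix|$,
$$Z'=\big(1-|Q_ix|^2/\tau_i\big)\langle y,p_i\rangle y+(\lambda_i-\lambda_{i+1})\langle x,u_i\rangle x .$$

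The conditional mean of the first term has mean square $D_i/d$. For the second term, condition on $p_i$ as well. The fourth moments of $x$ then give the bound $C\,\mathbb E\|\overline Q_i\|_F^2/d^2$.

Given the past, $y$ is uniform on the unit sphere of the range of $Q_i$ and is independent of $|Q_ix|^2$. The latter has mean $\tau_i$ and variance at most $C/d$. Also $|\lambda_i-\lambda_{i+1}|\le C/d$. Thus $\mathbb E|Z'|^2\le C/d^2$, and
$$D_{i+1}\le\Big(1+\frac3d\Big)D_i+\frac{C(d+\log A)}{d^3}.$$
Iterating at most $d/4$ times proves the lemma. ∎

### 4.2 Two estimates of total correlation

**Proposition 4.2 (One-block information bound).** *Let $u$ be regular and independent of a block $X$ of $k$ rows, where $2\le k\le j$ and $k+j\le d/4$. For each value of $u$, let $V_i$ be states as in Lemma 4.1. Let $W$ take at most $A$ values, and suppose that it is a function of $(X,Xu)$ and also a function of $(u,u_k,V_k)$. Let $\phi$ be generated from $(u,W)$ and fresh randomness, with conditional law $\gamma_d$ given $W$. Then*
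$$I(u;W)\le\frac k2+\frac kj\big(N(k+j)-N(k)\big)-N(k)+C\kappa^2d\,\mathbb E\Big|\frac{u_k}a-\phi\Big|^2+\frac C{\kappa^2}\Big(\frac{\log A}d+\log d\Big).$$

*Proof.* Put $q=k$, $m=d-k$, $Q=Q_k$, $\lambda=\lambda_k$, and $\mathcal D=(X,Xu)$. Draw replicas $u^0,\dots,u^q$ given $\mathcal D$. They are the replicas of Section 2.3 for the uniform frame $P=(XX^{\mathsf T})^{-1/2}X$.

Let $\mathcal T$ be the relative entropy of their joint law with respect to the product of its marginals. Let $\mathcal T_W$ be the mean of the same quantity conditional on $W$. The chain rule gives
$$(q+1)I(u;W)+\mathcal T_W=I(\mathbf u;W)+\mathcal T\le\log A+\mathcal T. \tag{11}$$
We compare both $\mathcal T/q$ and $\mathcal T_W/q$ with
$$\mathcal G=\frac{\log\mathsf c_{k,q}}q+\frac k2\log(2\pi e)-\frac k{2q}\log(m)_q .$$

*Upper bound on $\mathcal T$.* By Lemma 2.5, the law of $\mathbf u$ has a density $\varrho$ with respect to $\nu^{\otimes(q+1)}$, and
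$$\mathbb E\big[g_P(Pu)^q\varrho(\mathbf u)\Delta(\mathbf u)^k\big]\le\mathsf c_{k,q}.$$
Jensen's inequality gives $\mathcal T\le\log\mathsf c_{k,q}+q\,h(Pu\mid P)-k\,\mathbb E\log\Delta$. By Lemma 3.2,
$$\frac{\mathcal T}q\le\mathcal G-N(k)+\frac kj\big(N(k+j)-N(k)\big)+\frac{C\log d}\kappa. \tag{12}$$

*The covariance of the Gaussian partner.* Put $v=u_k/a$ and $\eta=v-\phi$. Let
$$\Sigma=\operatorname{Cov}(\phi\mid\mathcal D),\qquad t_1=\operatorname{tr}Q\Sigma,\qquad t_2=\operatorname{tr}(I-Q)\Sigma .$$
The vector $(I-Q)v$ is a function of $\mathcal D$. Consequently $\mathbb Et_2\le\mathbb E|\eta|^2$, and
$$\mathbb E(t_1+t_2)\le\mathbb E|\phi-(I-Q)v|^2=1-\mathbb E|(I-Q)v|^2+2\,\mathbb E\langle\eta,(I-Q)v\rangle .$$

With $\zeta=Qu-\lambda u_k$, we have
$$(I-Q)v=(1-\lambda)v-\zeta/a,\qquad \mathbb E|(I-Q)v|^2=(1-\lambda)\mathbb E|u|^2,\qquad 2\,\mathbb E\langle\eta,v\rangle=\mathbb E|\eta|^2+\mathbb E|u|^2-1 .$$
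The preceding bound therefore equals $\lambda+(1-\lambda)\mathbb E|\eta|^2-\frac2a\mathbb E\langle\eta,\zeta\rangle$.

The vector $\eta$ depends only on $(u,u_k,V_k)$ and fresh randomness. In the last inner product we may thus replace $\zeta$ by its conditional mean given $(u,u_k,V_k)$. Lemma 4.1 and Young's inequality give
$$\mathbb E(t_1+t_2)\le\lambda+C\kappa^2\,\mathbb E|\eta|^2+\frac{C(d+\log A)}{\kappa^2d^2}. \tag{13}$$

*The volume of the Gaussian partners.* Generate $\phi^i$ from $(u^i,W)$ independently for each $i$. Given $\mathcal D$, these vectors are independent and identically distributed with covariance $\Sigma$.

Apply an orthogonal transformation in the index $i$, producing $\Psi_0=(q+1)^{-1/2}\sum_i\phi^i$ and $q$ contrasts $\Psi=(\Psi_1,\dots,\Psi_q)$. Then $\mathbb E|\Psi_0|^2\le q+1$ and $\mathbb E\|\Psi\|_F^2=q\,\mathbb E(t_1+t_2)$.

Centering the $\phi^i$ does not change $\Psi$. The wedge product of the contrasts is $(q+1)^{-1/2}$ times a signed sum of the $q+1$ wedge products that omit one centered vector. These terms are orthogonal in $L^2$. Hence
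$$\mathbb E[\operatorname{vol}(\Psi)^2\mid\mathcal D]=q!\,\mathcal S_q(\Sigma),$$
where $\mathcal S_q$ is the sum of the principal minors of order $q$.

Use Hadamard's inequality in a basis adapted to $Q$, and then Maclaurin's inequality on each group of diagonal entries. This gives
$$q!\,\mathcal S_q(\Sigma)\le\sum_{i=0}^q\binom qi(m)_{q-i}\Big(\frac{t_1}m\Big)^{q-i}t_2^i\le(m)_q\,\bar t^{\,q},\qquad \bar t=\frac{t_1}m+\frac{t_2}{m-q}. \tag{14}$$

*Lower bound on $\mathcal T_W$.* Given $W$, each $\phi^i$ has law $\gamma_d$. Data processing and convexity therefore show that, for any probability density $p$,
$$\mathcal T_W\ge\mathrm{KL}\big(\operatorname{law}(\Psi_0,\Psi)\,\big\|\,\gamma_d^{\otimes(q+1)}\big)\ge\mathbb E\log p(\Psi_0,\Psi)+\frac{(q+1)d}2\log\frac{2\pi e}d .$$
Put $s^2=1/(a^2d)$. Take $p$ to be the $N(0,(q+1)I/d)$ density in $\Psi_0$, multiplied by
$$\mathsf c_{k,q}\,(2\pi s^2)^{-mq/2}\operatorname{vol}(\Psi)^{-k}\exp\big(-\|\Psi\|_F^2/2s^2\big).$$
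This factor integrates to one, because $\mathbb E\chi_n^{-k}=(2\pi)^{-k/2}/\mathsf c(n,k)$.

By (14) and Jensen's inequality,
$$2\,\mathbb E\log\operatorname{vol}(\Psi)\le\log(m)_q+q\big(\log s^2+\mathbb E\bar t/s^2-1\big).$$
Substitution gives
$$\frac{\mathcal T_W}q\ge\mathcal G+d\log a+\frac d2-\frac{\mathbb E(t_1+t_2+k\bar t\,)}{2s^2}-\frac d{2q}\log(q+1).$$

Now
$$t_1+t_2+k\bar t=\frac dm(t_1+t_2)+\frac{kq}{m(m-q)}\,t_2,\qquad ms^2=\lambda .$$
Equation (13) and the bound on $\mathbb Et_2$ yield
$$\frac{\mathcal T_W}q\ge\mathcal G+d\log a-C\kappa^2d\,\mathbb E|\eta|^2-\frac C{\kappa^2}\Big(\frac{\log A}d+\log d\Big). \tag{15}$$
Combine (11), (12), and (15), and use $-d\log a\le k/2+1$. ∎

## 5 Propagation through the stream

Fix a deterministic learner with horizon $T\ge d/8$. We build a history that determines its output and under which the posterior is always regular. Let $\delta\le1/64$ be an absolute constant, chosen at the end. Constants $K$ may depend on $\delta$, while constants $C$ do not.

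### 5.1 Histories and block lengths

At a block boundary, the countably valued history $H$ determines the time, the learner's state, and a ball $B(z,r)$. Conditionally on $H$, the vector $u=(S-z)/r$ is regular. We write $\omega$ and $N$ for its defect and projection deficits. Initially $z=0$ and $r=1$.

**The length.** Put $J=\lceil\delta^{-2}\rceil$ and $k_i=2^i\lfloor2^{-J}\delta d\rfloor$ for $0\le i\le J$. By Proposition 3.1,
$$\sum_{i<J}\Big(\frac{N(k_{i+1})}{k_{i+1}}-\frac{N(k_i)}{k_i}\Big)\le\frac{N(k_J)}{k_J}\le\frac{C(\omega+1)}{\delta d}.$$
Hence some $k\in\{k_0,\dots,k_{J-1}\}$ satisfies
$$N(2k)-2N(k)\le C\delta\kappa(\omega+1). \tag{16}$$
If at least $2k_J$ rows remain, the next block has such a length. Otherwise all remaining rows form the last block, whose length lies in $[k_J,2k_J)$. Thus $1/K\le\kappa\le2\delta$ in every block, and there are at most $KT/d$ blocks.

**The message.** Let $V_i$ be the learner's state after $i$ rows of the block, tagged by the local stopping index if it has stopped. Run the Kaczmarz recursion from $u$. Round $u-u_k$ to a point $\hat u$ of a $1/d$-net of $B(0,2)$, and put $R=(\lceil d\rho_0\rceil+1)/d$. Reveal
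$$W=(V_k,\hat u,R).$$
This message satisfies the hypotheses of Proposition 4.2 with $\log A\le M+Cd\log d$. Moreover $|u-\hat u|\le R\le2$.

**The cell.** Given $(H,W)$, the signal lies in $B(z+r\hat u,rR)$, and its law is at most $\sigma$ divided by the probability of $(H,W)$. Apply Lemma 2.6 and reveal the cell containing $S$. This defines the next history $H'$, with center $z'$, integer $n$, and radius
$$r'=rRe^{-2n/d}.$$
Write $u'$ and $\omega'$ for the new regular vector and its defect. By induction, the two bounds in Lemma 2.6 show that every history has finite entropy and every $n$ has finite mean.

**The radius.** For each row put $\xi_t=\log(|u_{i-1}|/|u_i|)$, where $i$ is its position in its block. The vector $u_{i-1}$ is almost surely nonzero, and it is determined by the signal and the earlier rows. So $\xi_1,\dots,\xi_T$ are independent copies of $\xi$. Since $R\ge\rho_0\ge|u_k|/|u|$, the final radius satisfies, pathwise,
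$$\log\frac1{r_{\rm end}}\le\Xi_T+\frac2d\sum n, \tag{17}$$
where the sum runs over blocks. In the other direction, Lemma 2.7 gives $\mathbb E\log R\le\log a+C/d$ conditionally on $H$. Therefore
$$d\,\mathbb E[\log(r/r')\mid H]\ge\frac k2+2\,\mathbb E[n\mid H]-C. \tag{18}$$

### 5.2 Contraction of the Gaussian defect

Given $H'$, let $\phi\sim\gamma_d$ be optimally coupled to $u'$, using fresh randomness. The cell is a function of $(u,W)$, so $\phi$ is admissible in Proposition 4.2.

**Lemma 5.1 (Defect contraction).** *With expectations conditional on $H$,*
$$d\,\mathbb E|u_k/a-\phi|^2\le C\,\mathbb E(\omega'+n)+K, \tag{19}$$
$$\omega\le(1-\kappa/4)\,\mathbb E\omega'+C\,\mathbb En+K. \tag{20}$$

*Proof.* Put $\rho=r'/r$ and $\mu=\mathbb E[u-\hat u\mid H']$. Write
$$u-\hat u-a\phi=\mu+U,\qquad U=\rho\big(u'-\mathbb E[u'\mid H']\big)-a\phi .$$
By (3), the total variance of $u$ given $H'$ is at least $\rho^2(1-C/d)$. Since $|u-\hat u|\le R$,
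$$d|\mu|^2\le dR^2\big(1-e^{-4n/d}(1-C/d)\big)\le C(n+1). \tag{21}$$

Again by (3), $2\,\mathbb E[\langle u',\phi\rangle\mid H']\ge2-(\omega'+C)/d$. Hence
$$d\,\mathbb E[|U|^2\mid H']\le d(\rho-a)^2+a\rho\,\omega'+C .$$
Here $d(\rho-a)^2\le2d(R-a)^2+Cn$. Since $\rho\le R$ and $\omega'\le2d$,
$$a\rho\,\omega'\le(a^2+|R-a|)\,\omega'\le\Big(a^2+\frac\kappa4\Big)\omega'+\frac{2d(R-a)^2}\kappa .$$
Lemma 2.7 gives $d\,\mathbb E(R-a)^2\le C$, and $a^2\le1-3\kappa/4$. Thus
$$d\,\mathbb E|U|^2\le(1-\kappa/2)\,\mathbb E\omega'+C\,\mathbb En+K. \tag{22}$$
As $|u_k-(u-\hat u)|\le1/d$, equations (21) and (22) prove (19).

By Lemma 2.7 there is $G\sim\gamma_d$, generated from $\hat u$ and further fresh randomness, with $d\,\mathbb E|\hat u-bG|^2\le4\kappa^2\omega+C$. Given $(H',G)$, the vector $\phi$ still has law $\gamma_d$, and $U$ is centered. Hence $bG+a\phi\sim\gamma_d$, and
$$\omega\le d\,\mathbb E|u-bG-a\phi|^2=d\,\mathbb E|\hat u-bG+\mu|^2+d\,\mathbb E|U|^2 .$$
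By (21) and (22), the right side is at most $8\kappa^2\omega+(1-\kappa/2)\mathbb E\omega'+C\,\mathbb En+K$. Since $\kappa\le1/32$, this proves (20). ∎

The defect left after the last block is paid for by information that has not yet reduced the radius.

**Lemma 5.2 (Terminal defect).** *If $S$ has law $\nu$ on $S^{d-1}$ and $u=(S-z)/r$ is regular with defect $\omega$, then*
$$\mathrm{KL}(\nu\|\sigma)\ge(d-2)\log(1/r)+\omega/2-C\log d .$$

*Proof.* Choose a $(d-2)$-frame $F$ that omits eigenvectors for the two smallest eigenvalues of $\mathbb Euu^{\mathsf T}$. The omitted part of $u$ has mean square at most $2/d$.

Let $v_{d-2}$ be the volume of the unit ball. Data processing and (F1) give
$$\mathrm{KL}(\nu\|\sigma)\ge\log v_{d-2}+(d-2)\log(1/r)-h(Fu).$$
Since $|Fu|\le1$, Stirling's formula gives
$$\log v_{d-2}-h(Fu)\ge\mathrm{KL}(\operatorname{law}(Fu)\|\gamma_{d-2})-C\log d .$$
Talagrand's inequality [19] states that $d\,W_2^2(\,\cdot\,,\gamma_{d-2})\le2\,\mathrm{KL}(\,\cdot\,\|\gamma_{d-2})$. Coupling the two omitted coordinates independently adds at most $4$ to the defect. ∎

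### 5.3 The lower bound

*Proof of Theorem 2.2.* Put $\mathcal B=M/d+\log d$. In every block but the last, apply Proposition 4.2 with $j=k$ and use (16) and (19). By (20) we may replace $\omega$ with $\mathbb E\omega'+C\,\mathbb En+K$. The cell adds at most $\mathbb En+1$ nats. For each value of $H$, therefore,
$$I(S;H'\mid H)\le\frac k2+(1+C\delta)\,\mathbb En+C\delta\kappa\,\mathbb E\omega'+K\mathcal B. \tag{23}$$

In the last block take $j=\lfloor d/8\rfloor$. Proposition 3.1 gives $(k/j)N(k+j)\le C\delta(\omega+1)$. So (23) holds there with an additional term $C\delta\,\mathbb E\omega'$.

Let $\mathcal N=\mathbb E\sum n$, which is finite. Summing (20) over the blocks gives
$$\frac14\,\mathbb E\sum\kappa\,\omega'\le\mathbb E\omega_{\rm end}+C\mathcal N+\frac{KT}d .$$
Summing (23) now gives
$$I(S;H_{\rm end})\le\frac T2+(1+C\delta)\mathcal N+C\delta\,\mathbb E\omega_{\rm end}+\frac{KT\mathcal B}d .$$
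On the other hand, Lemma 5.2 and (18) give
$$I(S;H_{\rm end})\ge\Big(1-\frac2d\Big)\Big(\frac T2+2\mathcal N\Big)+\frac12\,\mathbb E\omega_{\rm end}-\frac{KT\log d}d .$$
Fix $\delta$ so that $C\delta\le1/4$. Then $K$ is absolute, the terms $T/2$ cancel, and
$$\mathcal N\le\frac{KT\mathcal B}d. \tag{24}$$

The output is determined by $H_{\rm end}$, and success places $S$ in the ball of radius $\sin\epsilon=e^{-L}$ about $(\cos\epsilon)\widehat S$. On the event $\log(1/r_{\rm end})\le L-y/2$, regularity bounds the conditional probability of success by $e^{1-dy/4}\le C/(dy)$. By (17) and Markov's inequality, the complementary event has probability at most
$$\mathbb P\{\Xi_T\ge L-y\}+\frac{4\mathcal N}{dy}.$$
Together with (24), this proves the theorem. ∎

*Proof of Theorem 2.1.* By [1, Lemma 2.7], success has probability at most $5/8$ when $T\le d/8$, even with unlimited memory. Hence $T>d/8$.

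Choose $y$ so that the last term in Theorem 2.2 equals $1/24$. Then $\mathbb P\{\Xi_T\ge L-y\}\ge5/8$. By (4) and the Berry–Esseen theorem, this forces $L-y\le T\,\mathbb E\xi-\sqrt T/(10d)$ once $d$ exceeds an absolute threshold. Thus
$$2dL\le T\Big(1+\frac{CM}{d^2}\Big)+\frac{CT\log d}d-\frac{\sqrt T}5. \tag{25}$$

If $T\le d^{3/2}$, the last two terms have nonpositive sum, and the theorem follows. If $T\ge2dL$, there is nothing to prove.

In the remaining case, $L>\sqrt d/2$ and $T<2dL$. A deterministic learner has at most $(T+1)2^M$ outputs, so (F1) gives
$$\frac23\le(2dL+1)\,2^Me^{-(d-2)L}.$$
It follows that $M\ge d\log d$. The term $CT\log d/d$ in (25) is then absorbed by the memory term. ∎

## 6 A matching learner

A Kaczmarz step satisfies one equation exactly, but later steps disturb it. One bit per coordinate of the row is enough to estimate the disturbance and undo a constant fraction of it.

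### 6.1 Corrections from stored signs

In a block of $k$ rows, run the Kaczmarz method with iterates $z_0,\dots,z_k$ and errors $u_i=S-z_i$. Store the unit vectors $\tilde x_i=\operatorname{sign}(x_i)/\sqrt d$ and the running sum $\sum_i\langle\tilde x_i,z_i\rangle\tilde x_i$. At the end of the block, replace $z_k$ by $z_k+\vartheta v$, where
$$v=\sum_{i=1}^k\langle\tilde x_i,z_i-z_k\rangle\tilde x_i=\sum_{i=1}^k\langle\tilde x_i,u_k-u_i\rangle\tilde x_i .$$
Then discard the signs and the sum.

**Lemma 6.1 (Gain in one block).** *There is an absolute $\vartheta\in(0,1)$ such that, for $2\le k\le d/4$ and every unit $u_0$,*
$$\mathbb E|u_k-\vartheta v|^2\le a^2-c\kappa^2,\qquad \operatorname{Var}|u_k-\vartheta v|^2\le C(\kappa/d+\kappa^4).$$

*Proof.* Put $f_i=\langle\tilde x_i,u_i\rangle$ and $g_{it}=\langle\tilde x_i,u_t-u_i\rangle$ for $t\ge i$.

*Moments.* The bounds in this paragraph hold in every fixed $L^p$. The matrices with rows $x_i$ and $\tilde x_i$ have operator norm $O(1)$, by the usual net argument for subgaussian rows. Since $|f_i|\le|\langle\tilde x_i,u_{i-1}\rangle|+|\langle x_i,u_{i-1}\rangle|$, we have $f_i=O(d^{-1/2})$. Each residual after time $i$ is $O(|u_i|d^{-1/2})$, so $|u_t-u_i|/|u_i|=O(\sqrt\kappa)$. Given the first $i$ rows, $u_t-u_i$ is rotationally symmetric about $u_i$. Treating its parallel and perpendicular parts separately gives $g_{it}=O(\sqrt{\kappa/d})$. Consequently both $\sum_ig_{ik}^2$ and $|v|^2$ are $O(\kappa^2)$.

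Next, with $y_t=\sum_{i\le t}f_i\tilde x_i$,
$$\langle v,u_k\rangle=\sum_ig_{ik}^2-\sum_t\langle y_{t-1},x_t\rangle\langle x_t,u_{t-1}\rangle .$$
The $t$th term of the last sum has conditional mean $\langle y_{t-1},u_{t-1}\rangle/d$. This is $O(\kappa/d)$ in $L^2$, because $\langle y_t,u_t\rangle=\sum_{i\le t}f_i(f_i+g_{it})$. The mean square of the term is at most $3\,\mathbb E|y_{t-1}|^2/d^2\le C\kappa/d^2$. Hence $\mathbb E\langle v,u_k\rangle^2\le C(\kappa^4+\kappa^2/d)$. The proof of Lemma 2.7 gave $\operatorname{Var}|u_k|^2\le3\kappa/d$, so the variance bound follows.

*The mean.* Put $p_1=1-1/d$ and $p_2=1-2/d+2/(d(d+2))$. The map $B\mapsto\mathbb E(I-xx^{\mathsf T})B(I-xx^{\mathsf T})$ multiplies the identity by $p_1$ and traceless symmetric matrices by $p_2$. Given the first $i$ rows, it follows that
$$\mathbb E\big[g_{ik}\langle\tilde x_i,u_k\rangle\big]=\big(p_1^{k-i}-p_2^{k-i}\big)\big(|u_i|^2/d-f_i^2\big).$$
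The first factor is at least $c(k-i)/d$.

Write $f_i=\langle(I-x_ix_i^{\mathsf T})\tilde x_i,u_{i-1}\rangle$. The law of the first vector is invariant under signed permutations. Given the first $i-1$ rows, therefore,
$$\mathbb Ef_i^2=\frac{|u_{i-1}|^2}d\big(1-\mathbb E\langle x_i,\tilde x_i\rangle^2\big)\le\Big(1-\frac2\pi\Big)\frac{|u_{i-1}|^2}d .$$
Thus $\mathbb E(|u_i|^2/d-f_i^2)\ge c/d$. Summing over $i$ gives $\mathbb E\langle v,u_k\rangle\ge c\kappa^2$. Since $\mathbb E|v|^2\le C\kappa^2$, a small absolute $\vartheta$ proves the first assertion. ∎

### 6.2 Rounding and the Gaussian window

*Proof of Theorem 2.3.* Start from the origin and use corrected blocks for $T\ge d$ rows. Process a final incomplete block without correction.

If a block multiplies the squared error by $Y$, then $\log Y\le\log a^2+Y/a^2-1$. Sum this inequality over the blocks and apply Lemma 6.1 conditionally in each. For an absolute $c_1\in(0,1)$, the final iterate $z$ satisfies
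$$2\log|S-z|\le-\frac Td(1+2c_1\kappa)+Z,\qquad \mathbb EZ^2\le\frac{CT}d\Big(\frac1d+\kappa^3\Big),$$
where $Z$ is a sum of martingale differences.

For $1\le\tau\le\sqrt d$, take
$$T=\Big\lceil\frac{2dL}{1+c_1\kappa}+\tau\sqrt{dL}\Big\rceil. \tag{26}$$
Then $(T/d)(1+2c_1\kappa)-2L\ge c_1\kappa T/d+\tau\sqrt{L/d}$. Chebyshev's inequality gives
$$\mathbb P\{|S-z|>e^{-L-1/d}\}\le C(\tau^{-2}+\kappa). \tag{27}$$

It remains to use finitely many bits. By (5) we have $L\le d$, so $T\le Cd^2$. Round the iterate and the running sum after every operation, with Euclidean error at most $d^{-10}e^{-L}$. The error recursion is linear, with coefficients depending only on the rows. A rounding error grows by a factor at most $Cd$ within its own block. By Lemma 6.1, later blocks do not increase its mean square. The rounded and exact final iterates are therefore within $Cd^{-7}e^{-L}$ in $L^2$.

All stored vectors have mean square at most $Cd^2$. Except with probability $O(1/d)$, none exceeds $d^{10}$ in norm, and the two final iterates differ by at most $d^{-2}e^{-L}$. The learner gives up on overflow, and so uses $kd+Cd(L+\log d)$ bits. It outputs the normalized iterate, which succeeds whenever the rounded iterate is within $\sin\epsilon$ of $S$.

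Take $k=\lfloor c_0M/d\rfloor$, with $c_0$ small and $\tau$ large absolute constants. For $C_*$ large enough the learner fits in $M$ bits. Equations (26) and (27) prove the theorem. ∎

*Proof of Corollary 2.4.* For the stated horizon, (4) and the central limit theorem show that $(\Xi_T-L)\sqrt{d/L}$ converges in law to $N(s,1)$, provided $L=o(d)$.

Suppose $M\sqrt L/d^{3/2}\to0$. Then (5) gives $L=o(d)$ and
$$\frac{T(M+d\log d)}{d^3}\le\frac{CLM}{d^2}=o\big(\sqrt{L/d}\big).$$
We may therefore choose $y=o(\sqrt{L/d})$ for which the last term of Theorem 2.2 tends to zero. This bounds the limiting success probability by $\mathbb P\{N(0,1)\le s\}$. The uncorrected Kaczmarz method, rounded as above, attains this value, because its exact error has the law of $e^{-\Xi_T}$.

Suppose instead that $M\sqrt L/d^{3/2}\to\infty$. Take
$$k=\min\{\lfloor c_0M/d\rfloor,\lfloor d^{3/4}\rfloor\},\qquad \tau=(\kappa\sqrt{dL})^{1/2}.$$
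Then $\kappa\to0$, $\tau\to\infty$, and $\tau\le\sqrt d$. The horizon (26) is at most $2dL-(c\tau^2-\tau)\sqrt{dL}+1$, which is eventually below the stated one. By (27), the success probability tends to $1$. ∎

## References

[1] OpenAI. *Projection moments, positive cap domination, and Riesz estimates on the sphere.* Preprint, github.com/openai/math, 2026.

[2] OpenAI. *Memory and precision in noiseless Gaussian regression.* Preprint, github.com/openai/math, 2026.

[3] OpenAI. *Posterior replicas and conditional information in Gaussian regression.* Preprint, github.com/openai/math, 2026.

[4] OpenAI. *Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression.* Preprint, github.com/openai/math, 2026.

[5] H. J. Brascamp, E. H. Lieb, and J. M. Luttinger. A general rearrangement inequality for multiple integrals. *J. Funct. Anal.* 17 (1974).

[6] M. Christ. Estimates for the $k$-plane transform. *Indiana Univ. Math. J.* 33 (1984).

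[7] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12 (1984).

[8] S. W. Drury. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois J. Math.* 28 (1984).

[9] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48 (2020).

[10] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[11] S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bull. Int. Acad. Polon. Sci. Lett. A* 35 (1937).

[12] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[13] G. Paouris and P. Pivovarov. Randomized isoperimetric inequalities. In *Convexity and Concentration*, Springer, 2017.

[14] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

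[15] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[16] G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.

[17] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[18] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15 (2009).

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6 (1996).
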